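# On the Approximability of Maximum Min-Cost-Flows: A Dichotomy for Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Min-Cost-Flow Problem (MaxMCF), balanced supplies and demands are chosen from given intervals so that the cheapest flow serving them is as expensive as possible. Hoppmann-Baum proved that MaxMCF and its uncapacitated case MaxTP are NP-hard. He asked whether MaxTP has a polynomial-time approximation scheme (PTAS), and whether MaxMCF is APX-hard under his connectedness-condition, which joins every source to every sink by an uncapacitated path. We show that under this condition, unless P = NP, neither problem can be approximated within any factor, even if all lengths are 0 or 1 and all interval bounds are −1, 0 or 1. For nonnegative lengths, and under the same condition, we then classify MaxMCF on every minor-closed class of graphs. If the class contains all graphs $K_{2,t}$ or all twin paths, no approximation is possible unless P = NP. On every other class there is a PTAS. It cannot be made fully polynomial even on trees, unless P = NP.

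**Keywords:** approximation hardness, approximation scheme, graph minors, interval transportation problem, minimum cost flow

## 1 INTRODUCTION

A minimum cost flow is easy to compute once supplies and demands are known. A network operator, however, may know only an interval for each of them, as in natural gas transport [13]. The worst transportation cost that can then arise is the optimal value of the Maximum Min-Cost-Flow Problem (MaxMCF). Without capacities, it is called the Maximum Transportation Problem (MaxTP).

Hoppmann-Baum [14] showed that both problems are NP-hard, and that MaxMCF is APX-hard once a connectedness-condition on sources and sinks is dropped. He left open whether MaxTP has a PTAS and whether APX-hardness persists with the condition. We answer both questions. Even with the condition and without capacities, it is strongly NP-hard to decide whether the optimal value is zero. Hence no approximation factor can be guaranteed unless P = NP.

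We also determine which network topologies cause this. For nonnegative lengths and under the connectedness-condition, MaxMCF on a minor-closed graph class either has a PTAS or is NP-hard to approximate within any factor. Two explicit families of graphs decide which case applies.

Section 2 gives the definitions and the main theorem, and Section 3 reviews earlier work. Sections 4 and 5 prove the lower bounds for MaxTP and MaxMCF. Section 6 develops the approximation scheme, and Section 7 supplies the counting result that bounds its running time. Section 8 lists open questions.

## 2 PROBLEM DEFINITIONS

An instance consists of a directed graph $(V,A)$ with $A\subseteq V\times V$ and $n=|V|\ge2$. Each arc has a capacity $c_a\in\mathbb Z_{\ge0}\cup\{\infty\}$ and a length $\ell_a\in\mathbb Z_{\ge0}$. Negative lengths, which [14] allows, are excluded so that approximation ratios are meaningful. Each node has an interval $[\underline b_v,\overline b_v]$ with integer ends and *width* $w_v=\overline b_v-\underline b_v$. The interval is nonnegative for a source, nonpositive for a sink, and $\{0\}$ for an inner node. Numbers are encoded in binary. We write $b(X)=\sum_{v\in X}b_v$ and $x^+=\max\{x,0\}$.

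A *scenario* is a vector $b$ with $\underline b\le b\le\overline b$ and $b(V)=0$. We assume that one exists. Let
$$\operatorname{cost}(b)=\min\Big\{\sum_{a\in A}\ell_af_a:\ f(\delta^+(v))-f(\delta^-(v))=b_v\ \ (v\in V),\ \ 0\le f\le c\Big\}.$$
MaxMCF asks for a scenario of maximum cost OPT, and MaxTP is the case $c\equiv\infty$. Throughout, we impose the *connectedness-condition* of [14]: each source reaches each sink along uncapacitated arcs. Then every scenario has finite cost.

The function cost is convex, so it is maximized at a vertex of the scenario polytope. Such a vertex is integral, and at most one of its coordinates lies strictly inside its interval.

Since $\operatorname{cost}(b)$ is computable in polynomial time, an algorithm with any finite approximation factor, even one depending on the instance, decides whether $\mathrm{OPT}>0$.

The *underlying graph* $G$ is the simple undirected graph obtained by ignoring directions. We may assume that it is connected. Indeed, the problem is trivial if there is no source or no sink, and otherwise all sources and sinks lie in one component. "MaxMCF on $\mathcal G$" is the restriction to $G\in\mathcal G$.

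**Definition 1.** The *twin path* $D_t$ consists of $t$ columns of two nonadjacent vertices each, with all four edges between consecutive columns and no other edges.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider MaxMCF on $\mathcal G$ with nonnegative lengths and the connectedness-condition.*

*(a) If $\mathcal G$ contains $K_{2,t}$ for all $t$, or $D_t$ for all $t$, then deciding whether $\mathrm{OPT}>0$ is NP-hard, even for lengths in $\{0,1\}$.*

*(b) Otherwise, there is a PTAS.*

For example, series-parallel graphs fall under (a), while forests and outerplanar graphs fall under (b). All our lower bounds carry over to the more general problem MaxMCF-CC of [14], in which the connectedness-condition is dropped.

## 3 RELATED WORK

The closest work is that of Hoppmann-Baum [14], described above. MaxTP is also studied, in slightly different forms, as the worst optimal value of an interval transportation problem. Garajová and Rada [10] give recent heuristics and refer to the known NP-hardness results. Rada et al. [21] place the intervals on the arc capacities instead. For that model they prove strong NP-hardness, and NP-hardness on series-parallel graphs. Their knapsack gadget charges only the last unit of flow, as our gadget for trees does. We know of no earlier answer to the two questions of [14].

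For lengths in $\{0,1\}$, we have $\mathrm{OPT}=0$ exactly when the arcs of length zero can serve every scenario. This links our lower bounds to robust network design under Hose uncertainty, see Chekuri et al. [4] and Cacchiani et al. [3]. For capacitated networks on unrestricted graphs, hardness of our decision problem is closely related to the hardness results there. The feasibility of gas network bookings is a similar question, see Labbé et al. [17]. Thürauf [24] proved it coNP-hard for nonlinear flows by a reduction from PARTITION.

Our scheme combines partial enumeration with trimming of a dynamic program, in the tradition of knapsack algorithms [15]. It also needs a bound on the number of minimal cuts. We prove this bound in full, but regard it as a tool and claim no priority for it. It is a counterpart for cuts of Ding's characterization of minor-closed classes with polynomially many circuits [6], and the strips and fans in its proof appear in his description of graphs without large $K_{2,t}$-minors [7]. Linked sequences of separations are a standard device, see [20], and Lemma 9 is related to the structure of vital linkages of order two [19].

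## 4 COMPLEXITY OF MAXTP

We begin with the uncapacitated problem.

**Theorem 2.** *For MaxTP with lengths in $\{0,1\}$, deciding whether $\mathrm{OPT}>0$ is NP-hard in each of the following cases:*

*(a) the arcs are exactly the source–sink pairs, and all interval bounds lie in $\{-1,0,1\}$;*

*(b) the underlying graph is series-parallel.*

We use two NP-complete problems [11, GT24 and SP12]. BALANCED BICLIQUE asks whether a bipartite graph with sides $U,W$ contains $K_{k,k}$. PARTITION asks whether positive integers $s_1,\dots,s_m$ with sum $\sigma$ have a subset with sum $\sigma/2$. We may assume that $\sigma$ is even.

We also use Gale's theorem [9] in the following form. A vector $b$ with $b(V)=0$ can be routed on a set of uncapacitated arcs if and only if $b(X)\le0$ for every *closed* set $X$, that is, every set which none of these arcs leaves.

Given an instance of BALANCED BICLIQUE, make the vertices of $U$ sources with interval $[0,1]$ and those of $W$ sinks with interval $[-1,0]$. Add $k-1$ extra sources with fixed value $1$ and $k-1$ extra sinks with fixed value $-1$. Join every source to every sink. An arc has length 1 if it is an edge of the given graph, and length 0 otherwise.

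**Lemma 1.** *If the graph contains $K_{k,k}$, then $\mathrm{OPT}\ge1$. Otherwise $\mathrm{OPT}=0$.*

*Proof.* Let $S\subseteq U$ and $T\subseteq W$ span $K_{k,k}$. Choose the value $1$ on $S$, $-1$ on $T$, and $0$ on the rest of $U\cup W$. The $k$ units supplied by $S$ can go for free only to the $k-1$ extra sinks, so the cost is at least 1.

Conversely, let $\operatorname{cost}(b)>0$. Then $b(X)>0$ for some set $X$ that is closed for the arcs of length zero. Let $S$ be the set of sources in $X$ and $T$ the set of sinks outside $X$. Both are nonempty, and all arcs from $S$ to $T$ have length 1. Hence $S\subseteq U$ and $T\subseteq W$ span a biclique, and $X$ contains all extra sinks and no extra source. Therefore
$$0<b(X)\le|S|-(k-1),\qquad 0<-b(V\setminus X)\le|T|-(k-1),$$
which gives $|S|,|T|\ge k$. □

The next construction is used both here and in Section 5. Let $Z$ be a finite set with positive integer weights $\alpha_z$. Let $E_j$, $j\in J$, be nonempty subsets of $Z$ with nonnegative integer weights $d_j$. The *auxiliary network* has the nodes of $Z$, two nodes $x_j,y_j$ for each $j$, and uncapacitated arcs $(y_j,z)$ and $(z,x_j)$ of length zero for $z\in E_j$. We fix $b_{y_j}=d_j$ and $b_{x_j}=-d_j$, and allow $b_z\in[-\alpha_z,\alpha_z]$. This is not yet an instance, since intervals contain both signs and the connectedness-condition may fail.

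A set $I\subseteq Z$ *splits* a set $E$ if $E$ meets both $I$ and $Z\setminus I$. Call $I$ *overloaded* if
$$\min\{\alpha(I),\alpha(Z\setminus I)\}>\sum_{j:\ I\text{ splits }E_j}d_j .$$

**Lemma 2.** *Some scenario of the auxiliary network cannot be routed if and only if there is an overloaded set.*

*Proof.* A set $X$ with $X\cap Z=I$ is closed exactly when $x_j\in X$ whenever $E_j$ meets $I$, and $y_j\notin X$ whenever $E_j$ meets $Z\setminus I$. So the largest possible contribution of $\{x_j,y_j\}$ to $b(X)$ is $-d_j$ if $I$ splits $E_j$, and $0$ otherwise. Scenarios satisfy $b(Z)=0$, so the largest possible value of $b(I)$ is $\min\{\alpha(I),\alpha(Z\setminus I)\}$. Gale's theorem gives the claim. □

*Proof of Theorem 2.* Part (a) is Lemma 1. For (b), take $Z=\{1,\dots,m\}$, $\alpha_i=s_i$, and the single set $E_0=Z$ with $d_0=\sigma/2-1$. The overloaded sets are exactly the solutions of PARTITION.

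Replace each path $y_0\to z\to x_0$ by $y_0\to z'\to z''\to x_0$, again with length zero. Here $z'$ is a source with interval $[0,\alpha_z]$ and $z''$ is a sink with interval $[-\alpha_z,0]$. Add the reverse of every arc with length 1. The resulting MaxTP instance is strongly connected, and its underlying graph is series-parallel.

A scenario has cost zero exactly when the values $b_z=b_{z'}+b_{z''}$ can be routed in the auxiliary network. One direction follows by contracting $(z',z'')$. For the other, put the flow $f_{(y_0,z)}+b_{z'}\ge0$ on that arc. Every scenario of the auxiliary network arises in this way, so Lemma 2 completes the proof. □

Zero lengths are not the source of the difficulty.

**Corollary 1.** *For every fixed $\gamma\in\mathbb N$, approximating MaxTP with positive lengths within a factor $2^{n^\gamma}$ is NP-hard.*

*Proof.* In Lemma 1, replace $\ell_a$ by $1+M\ell_a$, where $M=n2^{n^\gamma}+1$. The total supply is at most $n$, so the new optimum is at least $M$ if there is a $K_{k,k}$, and at most $n$ otherwise. □

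The last result of this section limits what an approximation scheme can achieve.

**Theorem 3.** *Unless P = NP, MaxTP on trees has no fully polynomial-time approximation scheme.*

*Proof.* Given an instance of PARTITION, take a center $h$ and paths $u_i,u_i',u_i'',h$ for $i=1,\dots,m$, with both arcs on every edge. The source $u_i$ has interval $[0,2s_i]$. The nodes $u'_i$, $u''_i$ and $h$ have fixed values $-1$, $2-2s_i$ and $\sigma-m$. The arcs $(u_i'',u_i')$ and $(u_i'',h)$ have length 1, and all others have length 0.

The balance equation reads $\sum_ib_{u_i}=\sigma$, and
$$\operatorname{cost}(b)=\sum_{i=1}^m\big[(1-b_{u_i})^++(b_{u_i}-2s_i+1)^+\big].$$
For integral $b$, the $i$-th term is 1 if $b_{u_i}\in\{0,2s_i\}$, and 0 otherwise. Thus $\mathrm{OPT}=m$ if a partition exists, and $\mathrm{OPT}\le m-1$ if not. A $(1-\frac1{2m})$-approximation distinguishes the two cases. □

## 5 COMPLEXITY OF MAXMCF ON TWO GRAPH FAMILIES

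This section proves the lower bound in Theorem 1.

**Theorem 4.** *For MaxMCF with lengths in $\{0,1\}$, deciding whether $\mathrm{OPT}>0$ is NP-hard on minors of the graphs $K_{2,t}$, and also on twin paths.*

Both reductions are from PARTITION. For the first, take sources $u_i$ with intervals $[0,2s_i]$, one sink $o$ with interval $[-\sigma,0]$, and inner nodes $h,h'$. The arcs are as follows.

| Arc | Capacity | Length |
|---|---|---|
| $(u_i,o)$ | $s_i$ | 0 |
| $(u_i,h)$ | $\infty$ | 0 |
| $(h,h')$ and $(h',o)$ | $\sigma/2-1$ | 0 |
| $(h,o)$ | $\infty$ | 1 |

The connectedness-condition holds, and the underlying graph is a minor of $K_{2,m+2}$. Note that the network is acyclic, every interval contains zero, and only one arc has nonzero length.

**Lemma 3.** *If a partition exists, then $\mathrm{OPT}=1$. Otherwise $\mathrm{OPT}=0$.*

*Proof.* Let $g(b)=\sum_i(b_{u_i}-s_i)^+$ be the amount that must pass through $h$. Then $\operatorname{cost}(b)=(g(b)-\sigma/2+1)^+$. With $I=\{i:b_{u_i}>s_i\}$ we have $g(b)\le\min\{s(I),\sigma-s(I)\}$. This bound is at most $\sigma/2$, and at most $\sigma/2-1$ if there is no partition. If $s(I)=\sigma/2$, supplying $2s_i$ for $i\in I$ and nothing elsewhere gives $g(b)=\sigma/2$. □

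A twin path has no vertices of large degree at which the items could be added up. We therefore place the items on geometrically growing scales. Put $M_0=0$ and $M_i=10^i\sigma$ for $1\le i\le m$. Let $Z$ consist of the pairs $Z_i=\{u_i,v_i\}$, with
$$\alpha_{u_i}=M_i+s_i,\qquad\alpha_{v_i}=M_i-s_i .$$
Such pairs are familiar from the even–odd partition problem [12]. With $Z_0=Z_{m+1}=\emptyset$, define
$$E_j=Z_j\cup Z_{j+1}\ \ (0\le j\le m),\qquad d_j=\frac{M_j+M_{j+1}}2\ \ (j<m),\qquad d_m=\frac{M_m}2-1 .$$
The underlying graph of the auxiliary network is $D_{2m+1}$, with columns $\{x_0,y_0\},Z_1,\{x_1,y_1\},\dots,Z_m,\{x_m,y_m\}$.

**Lemma 4.** *There is an overloaded set if and only if a partition exists.*

*Proof.* Suppose first that $I$ splits every pair $Z_i$. Then it splits every $E_j$, and $\sum_jd_j=\sum_iM_i-1$. Moreover,
$$\min\{\alpha(I),\alpha(Z\setminus I)\}=\sum_iM_i-\Big|\sum_{u_i\in I}s_i-\sum_{v_i\in I}s_i\Big|.$$
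So $I$ is overloaded exactly when it encodes a partition.

We show that no other set is overloaded. Let $i$ be the largest index such that $I$ does not split $Z_i$. By symmetry, assume $Z_i\subseteq I$. If $i<m$, then $I$ splits $E_i,\dots,E_m$, and
$$\alpha(Z\setminus I)\le\sum_{k>i}M_k+\sigma+2\sum_{k<i}M_k\le\sum_{k>i}M_k+\frac{M_i}{10}+\frac{2M_i}9\le\sum_{k>i}M_k+\frac{M_i}2-1=\sum_{j\ge i}d_j .$$
Now let $i=m$. The set $I=Z$ is not overloaded. If $I\ne Z$, let $k<m$ be the largest index with $Z_k\not\subseteq I$. Then $I$ splits $E_k$, and $\alpha(Z\setminus I)\le\frac{20}9M_k\le5M_k\le d_k$. □

*Proof of Theorem 4.* The first claim is Lemma 3. For the second, we turn the auxiliary network into an instance with the same underlying graph.

Let $C=2M_m$. To *flip* an arc $(y,z)$, replace it by an arc $(z,y)$ of capacity $C$ and length zero, shift the interval of $z$ by $+C$, and shift that of $y$ by $-C$. In the auxiliary network, an arc leaving $y_j$ carries at most $d_j\le C$ units. Hence the substitution $f\mapsto C-f$ on the flipped arcs matches flows before and after flipping.

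Flip $(y_{i-1},u_i)$ and $(y_i,v_i)$ for all $i$. Now every node of $Z$ is a source. Every other node has a fixed value, so it is a source, a sink or an inner node. Finally, give each arc an uncapacitated reverse arc of length 1.

The unflipped edges are uncapacitated in both directions and form a connected spanning subgraph, so the connectedness-condition holds. A scenario has cost zero exactly when the corresponding scenario of the auxiliary network can be routed. Lemmas 2 and 4 finish the proof. □

## 6 AN APPROXIMATION SCHEME FOR MAXMCF

A *shore* of $G$ is a nonempty set $X\subsetneq V$ such that both $G[X]$ and $G-X$ are connected. Shores are the sides of the minimal edge cuts, and they can be listed in polynomial time per shore [25].

**Theorem 5.** *Fix $k$. Consider MaxMCF with nonnegative lengths and the connectedness-condition, on graphs of treewidth at most $k$ with $s$ shores. For $\varepsilon\in(0,1)$, a scenario of cost at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $s^{O(1/\varepsilon)}$ times a polynomial in the input size and $1/\varepsilon$.*

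As the reductions show, a tiny violation of $b(V)=0$ may change the cost completely. We first use the shores to find a node that can absorb rounding errors. After that, dynamic programming becomes possible.

For $p\in\mathbb R^V$ and $a=(u,v)$, write $\Delta_ap=p_u-p_v$. With $\infty\cdot0=0$, linear programming duality gives
$$\operatorname{cost}(b)=\max_p\Phi(b,p),\qquad\Phi(b,p)=\sum_{v\in V}b_vp_v-\sum_{a\in A}c_a(\Delta_ap-\ell_a)^+ .$$
An optimal flow $f$ and an optimal potential $p$ satisfy
$$f_a>0\ \Rightarrow\ \Delta_ap\ge\ell_a,\qquad\qquad\Delta_ap>\ell_a\ \Rightarrow\ f_a=c_a.\tag{1}$$
Shortest path distances in the residual network give an integral optimal potential whose entries differ by at most $\Lambda=n(1+\max_a\ell_a)$, see [1].

**Lemma 5.** *Let $f$ and $p$ be optimal for $b$. If $\Delta_ap'=\theta_a\Delta_ap$ with $\theta_a\in[0,1]$ for all $a$, then $\Phi(b,p')\ge\sum_a\theta_a\ell_af_a$.*

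*Proof.* By flow conservation,
$$\Phi(b,p')=\sum_a\big[f_a\Delta_ap'-c_a(\Delta_ap'-\ell_a)^+\big].$$
If $\Delta_ap\le0$, then (1) shows that both the term of $a$ and $\ell_af_a$ vanish. If $\Delta_ap>0$, the second implication of (1) shows that the term equals $f_a\min\{\theta_a\Delta_ap,\ell_a\}$. By the first implication, this is at least $\theta_a\ell_af_a$. □

A family of subsets of $V$ is *cross-free* if any two members are nested, are disjoint, or have union $V$. Such a family has a tree representation [8]. This is a tree whose edges correspond to the members, with a map from $V$ to its vertices, such that deleting the edge of $X$ separates the images of $X$ from those of $V\setminus X$.

**Lemma 6.** *For every $p\in\mathbb R^V$ there are a cross-free family $\mathcal F$ of shores and weights $\lambda_X>0$ such that $p-\sum_{X\in\mathcal F}\lambda_X\mathbf 1_X$ is constant. Moreover, $p_u>p_v$ for every $X\in\mathcal F$ and every edge $uv$ with $u\in X$ and $v\notin X$.*

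*Proof.* Consider the components $C$ of the subgraphs induced by the sets $\{v:p_v\ge\pi\}$, where $\pi$ ranges over the values of $p$ other than the smallest. Any two of them are nested or disjoint. Up to a constant, $p$ is a positive combination of their indicator vectors.

For each component $D$ of $G-C$, the set $V\setminus D$ is a shore, since every component of $G-C$ is adjacent to $C$. Up to a constant, $\mathbf 1_C=\sum_D\mathbf 1_{V\setminus D}$. An edge leaving $V\setminus D$ goes from $C$ to a vertex outside the level set, so $p$ decreases along it. Let $\mathcal F$ consist of all these shores.

To see that $\mathcal F$ is cross-free, take two pairs $(C,D)$ and $(C',D')$. If $D'$ avoids $C$, then $D'\subseteq D$ or $D'\cap D=\emptyset$. The case that $D$ avoids $C'$ is symmetric. In the remaining case $C$ and $C'$ are not nested. So they are disjoint, with $C\subseteq D'$ and $C'\subseteq D$. The connected set $V\setminus D$ then contains $C$ and avoids $C'$. Hence it lies in $D'$, and $D\cup D'=V$. □

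**Definition 2.** A *template* consists of a node $r$ with $w_r>0$ and, for every $v\ne r$, a set $B_v\subseteq[\underline b_v,\overline b_v]$ of one or two values that differ by at most $w_r$. A scenario *fits* the template if $b_v\in B_v$ for all $v\ne r$. It fits *centrally* if, in addition, $b_r$ is within $w_r/4$ of the midpoint of its interval.

**Lemma 7.** *In the time stated in Theorem 5, one can list scenarios and templates with the following property. Either a listed scenario is optimal, or some scenario of cost at least $(1-\varepsilon)\mathrm{OPT}$ fits a listed template centrally.*

*Proof.* We list one arbitrary scenario, and may thus assume $\mathrm{OPT}>0$. Let $b$ be an optimal scenario in which all nodes, except possibly one node $z$, are at an end of their intervals. Take optimal $f$ and $p$, and apply Lemma 6. Put
$$\mu_X=\lambda_X\sum_{a\in\delta^+(X)}\frac{\ell_af_a}{\Delta_ap}\ge0\qquad(X\in\mathcal F).$$
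If $\Delta_ap>0$, then $\Delta_ap$ is the total weight $\lambda_X$ of the sets that $a$ leaves. Otherwise $\ell_af_a=0$. Hence $\sum_X\mu_X=\mathrm{OPT}$.

*Moving supply between two nodes.* Let $\operatorname{dist}(u,v)$ be the sum of $\mu_X$ over all $X\in\mathcal F$ that separate $u$ from $v$. Let $p'$ be the sum of $\lambda_X\mathbf 1_X$ over the other members of $\mathcal F$. By the last statement of Lemma 6, Lemma 5 applies, and it gives $\Phi(b,p')\ge\mathrm{OPT}-\operatorname{dist}(u,v)$. Since $p'_u=p'_v$, every scenario $b'$ that differs from $b$ only at $u$ and $v$ satisfies
$$\operatorname{cost}(b')\ge\Phi(b',p')=\Phi(b,p')\ge\mathrm{OPT}-\operatorname{dist}(u,v).\tag{2}$$

*Describing the wide nodes.* Let $v_1,\dots,v_h$ be the nodes other than $z$ of positive width, sorted by nonincreasing width with a fixed rule for ties. Call such a node *high* or *low* according to the end of the interval chosen by $b$. Let $j\le h$ be the largest index such that, among $v_1,\dots,v_j$, every high node has distance more than $\varepsilon\mathrm{OPT}$ from every low node.

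We claim that the high nodes among $v_1,\dots,v_j$ are exactly those in a set $Y$, where $Y$ or its complement is a symmetric difference of at most $1/\varepsilon$ shores. If there are no such high nodes, take $Y=\emptyset$. Otherwise, give the edge of $X$ length $\mu_X$ in the tree representation of $\mathcal F$. Consider the tree vertices within distance $\rho$ of the images of these high nodes, where $\rho$ is uniform in $[0,\varepsilon\mathrm{OPT}]$. This set contains no image of a low node among $v_1,\dots,v_j$. The edge of $X$ leaves it with probability at most $\mu_X/(\varepsilon\mathrm{OPT})$. So for some $\rho$, at most $1/\varepsilon$ edges leave it. Membership in the set changes exactly across these edges, which proves the claim.

If $j=h$, then $z$, $Y$ and the balance equation determine $b$. We list all scenarios that arise in this way.

*Creating slack.* Suppose $j<h$, and put $r=v_{j+1}$. There is an $i\le j$ such that one of $v_i,r$ is high, the other is low, and $\operatorname{dist}(v_i,r)\le\varepsilon\mathrm{OPT}$. Move $b_r$ to the midpoint of its interval and compensate at $v_i$. This is possible because $w_{v_i}\ge w_r$. By (2), the resulting scenario $b'$ has cost at least $(1-\varepsilon)\mathrm{OPT}$.

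Let $\Gamma$ consist of $\overline b_z$ and the points of $\underline b_z+\frac{w_r}4\mathbb Z$ in the interval of $z$. Round $b'_z$ down or up to $\Gamma$ and compensate at $r$. Both results are scenarios, and $b'$ lies on the segment between them. By convexity, one of them, say $b''$, costs at least as much as $b'$.

Put $B_v=\{b''_v\}$ for $v\in\{z,v_1,\dots,v_j\}$, and $B_v=\{\underline b_v,\overline b_v\}$ for all other $v\ne r$. Then $b''$ fits this template centrally. The template is determined by $z,j,i,Y$ and $b''_z$. Given the first four, the balance equation confines $b''_z$ to a known interval of length at most $nw_r$, which contains at most $4n+2$ points of $\Gamma$. We list the templates for all these choices. □

The next lemma and Section 7 use a *nice tree decomposition* [2, 5]. It is rooted, and its root and leaves have empty bags. Every non-leaf node has either one child, whose bag differs from its own in one vertex, or two children with the same bag as its own. For fixed $k$, a graph of treewidth at most $k$ has such a decomposition of width at most $k$ with $O(n)$ nodes, computable in polynomial time.

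Let $S_\tau$ be the bag of the node $\tau$, and let $F_\tau$ be the set of vertices that occur below $\tau$ but not in $S_\tau$. All neighbors of $F_\tau$ lie in $F_\tau\cup S_\tau$, and incomparable nodes have disjoint sets $F_\tau$.

**Lemma 8.** *Fix $k$, and let $G$ have treewidth at most $k$. Given a template that some unknown scenario $b^\circ$ fits centrally, a scenario of cost at least $(1-\varepsilon)\operatorname{cost}(b^\circ)$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take a nice tree decomposition of $G-r$ with $N$ nodes, and add $r$ to every bag. Put $\delta=\varepsilon/N$ and $\eta=w_r/(4N)$. Let $Q_\tau$ be the set of vectors $q\in\mathbb R^{S_\tau}$ with $q_r=0$ in which each gap between consecutive distinct values is a power of $1+\delta$ in $[1,\Lambda]$. For fixed $k$, this set has polynomial size.

Let $A_\tau$ be the set of arcs with an end in $F_\tau$. For $\beta\in\prod_{v\in F_\tau}B_v$ and $q\in Q_\tau$, define
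$$\Psi_\tau(\beta,q)=\sup\Big\{\sum_{v\in F_\tau}\beta_vp_v-\sum_{a\in A_\tau}c_a(\Delta_ap-\ell_a)^+:\ p\in\mathbb R^{F_\tau\cup S_\tau},\ p|_{S_\tau}=q\Big\}.$$
This value, possibly $\pm\infty$, is computed by a linear program.

*Algorithm.* We build a table of vectors $\beta$ for each node, from the leaves upwards. The *candidates* at $\tau$ are obtained by combining one table entry from each child. If a vertex $v$ leaves the bag at $\tau$, we also append each value in $B_v$. A leaf has only the empty candidate. Group the candidates by $\lfloor\beta(F_\tau)/\eta\rfloor$. For each group and each $q\in Q_\tau$, keep one candidate that maximizes $\Psi_\tau(\cdot,q)$.

There are at most $4nN+2$ groups, so all tables have polynomial size. At the root, complete each entry by the value of $b_r$ that balances it, and return the most expensive scenario obtained.

*Analysis.* We follow the order of the computation and modify a scenario $b$, starting from $b^\circ$. After $i$ nodes have been processed, we maintain three properties:

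1. $b$ fits the template, and $|b_r-b_r^\circ|\le i\eta$.
2. $\operatorname{cost}(b)\ge(1+\delta)^{-i}\operatorname{cost}(b^\circ)$.
3. $b|_{F_\tau}$ is in the table of every processed node $\tau$ that has no processed parent.

Let $\tau$ be the next node. By property 3, $\beta=b|_{F_\tau}$ is a candidate. Take an integral optimal potential $p$ for $b$ with $p_r=0$ and differences at most $\Lambda$. Let $\psi:\mathbb R\to\mathbb R$ be the piecewise linear map with $\psi(0)=0$ that shrinks each gap between consecutive values of $p|_{S_\tau}$ to the largest power of $1+\delta$ not exceeding it, and has slope 1 outside these gaps. All its slopes lie in $[(1+\delta)^{-1},1]$. For $p'=\psi\circ p$ we thus have $q=p'|_{S_\tau}\in Q_\tau$, and Lemma 5 gives
$$\Phi(b,p')\ge\operatorname{cost}(b)/(1+\delta).$$

Replace $\beta$ by the candidate $\beta'$ kept for $q$ in the group of $\beta$, and restore the balance at $r$. This changes $b_r$ by less than $\eta$. Since $N\eta=w_r/4$ and $b^\circ$ fits centrally, the result $b'$ is a scenario.

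Keep $p'$ outside $F_\tau$ and optimize the potential on $F_\tau$. The change at $r$ does not affect $\Phi$, because $p'_r=0$. Hence $\Psi_\tau(\beta',q)\ge\Psi_\tau(\beta,q)$ implies $\operatorname{cost}(b')\ge\Phi(b,p')$. No value in $F_{\tau'}$ changes for $\tau'$ incomparable with $\tau$, so all three properties are preserved.

At the root we obtain a scenario of cost at least $(1+\delta)^{-N}\operatorname{cost}(b^\circ)\ge(1-\varepsilon)\operatorname{cost}(b^\circ)$. □

*Proof of Theorem 5.* Apply Lemma 7 with $\varepsilon/2$, and run the algorithm of Lemma 8 with $\varepsilon/2$ on every listed template. Ignore runs that produce no scenario. The best scenario listed or produced has cost at least $(1-\varepsilon/2)^2\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. □

## 7 GRAPHS WITH FEW SHORES

Both $K_{2,t}$ and $D_t$ have exponentially many shores. To apply Theorem 5, we need that they are the only obstructions.

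**Theorem 6.** *For every $t$ there is a $d$ such that every connected $n$-vertex graph with neither $K_{2,t}$ nor $D_t$ as a minor has at most $(n+1)^d$ shores.*

We begin with a lemma on two paths. Let $H$ be a graph with two-element vertex sets $T=\{x,y\}$ and $T'$, which may intersect. A *linkage* is a pair $(P,Q)$ of disjoint paths to $T'$ that start at $x$ and $y$, respectively. It is *bridged* if some component of $H-(P\cup Q)$ has neighbors on both paths. It is *crossed* if there are edges $vw'$ and $v'w$ with $v$ strictly before $v'$ on $P$, and $w$ strictly before $w'$ on $Q$.

**Lemma 9.** *Let $(P,Q)$ and $(P',Q')$ be linkages. Suppose some vertex $z$ is connected to $x$ in $H-Q$ and to $y$ in $H-P'$. Then $H$ has a bridged or a crossed linkage.*

*Proof.* Suppose it has neither. Let $P^*$ be the component of $H-Q$ containing $P$, and $Q^*$ the component of $H-P$ containing $Q$. Since $(P,Q)$ is not bridged, $P^*$ and $Q^*$ are disjoint, and every edge leaving one of them joins $P$ to $Q$. Call these edges *rungs*.

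Let $vw$ be a rung with $v\in P$. Every path in $P^*$ between the ends of $P$ contains $v$. Otherwise that path and $Q$ would form a linkage that is bridged by the component containing $v$. The same holds for $w$ in $Q^*$.

Let $R$ be the union of the component of $x$ in $P^*-v$ and the component of $y$ in $Q^*-w$, where a deleted vertex has an empty component. On $P$ and $Q$, the set $R$ contains exactly the vertices before $v$ and before $w$. Since no rung crosses $vw$, the only possible neighbors of $R$ outside $R$ are $v$ and $w$. As $T\subseteq R\cup\{v,w\}$ and $T'\cap R=\emptyset$, every $T$–$T'$ path meets $\{v,w\}$. Hence $P'$ and $Q'$ each contain exactly one of $v,w$, and neither uses the edge $vw$.

This holds for every rung. So $P'$ lies in $P^*$ and joins the ends of $P$, and therefore contains the end on $P$ of every rung. But then $z\in P^*$ cannot reach $y$ in $H-P'$, a contradiction. □

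Now fix $t$, and let $G$ be as in Theorem 6. Excluding a planar minor bounds the treewidth [22], so $G$ has treewidth at most some $k=k(t)$. Let $Z\subseteq V$ be *shattered*, meaning that every subset of $Z$ equals $Z\cap X$ for some shore $X$. Below, "long" and "many" mean bounded from below by a function of $t$ and $|Z|$ that tends to infinity with $|Z|$.

A *separation* is a pair $(L,R)$ with $L\cup R=V$ and no edge between $L\setminus R$ and $R\setminus L$. Consider separations $(L_i,R_i)$, $0\le i\le m$, with $L_0\subseteq\dots\subseteq L_m$ and $R_0\supseteq\dots\supseteq R_m$. Their *separators* are $S_i=L_i\cap R_i$ and their *cells* are $C_i=R_{i-1}\cap L_i$. The *interior* of $C_i$ is $C_i\setminus(S_{i-1}\cup S_i)$. We call the sequence a *chain* if the interior of every cell meets $Z$. Subsequences of chains are chains, and $C_i\cap C_j=S_i\cap S_{j-1}$ for $i<j$.

**Lemma 10.** *If $Z$ is large, there are a long chain and a set $U\subseteq V$ such that $H_i=G[U\cap C_i]$ and $T_i=U\cap S_i$ have the following properties.*

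*(i) The graph $G[U]$ contains one or two disjoint $T_0$–$T_m$ paths, and each $T_i$ consists of exactly one vertex from each of them.*

*(ii) For $a\le b$, every vertex of $H_a\cup\dots\cup H_b$ outside $T_{a-1}\cup T_b$ has all its neighbors in $H_a\cup\dots\cup H_b$.*

*(iii) The interior of each cell contains at least four vertices of $Z\cap U$.*

*Proof. Finding a chain.* In a nice tree decomposition, walk from the root to a leaf, always choosing a child that maximizes $|Z\cap F_\tau|$. In each step this number drops by at most one or is at worst halved, so it takes at least $\log_2|Z|$ values. Keep one node for every $(k+2)$-th value. Since bags have at most $k+1$ vertices, the separations $(F_\tau\cup S_\tau,V\setminus F_\tau)$ of these nodes form a long chain.

*Linking the separators.* Suppose all separators of a long chain have size at most $r$. Divide the chain into many disjoint long blocks of consecutive separations. If some block, from index $a$ to index $b$, has $r$ disjoint $S_a$–$S_b$ paths in $G[R_a\cap L_b]$, keep this block. Otherwise, Menger's theorem gives for each block a separation with a separator smaller than $r$, nested between its first and last separation. These form a long chain, because consecutive blocks have a cell between them.

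After at most $k+1$ such reductions, we have a long chain and $r\le k+1$ disjoint paths such that every separator consists of exactly one vertex from each path.

*Making the cells alike.* Two of these paths *touch* in a set $C$ if $G[C]$ contains a path between them whose inner vertices avoid all $r$ paths. Color each pair $i<j$ by the set of paths that meet $S_i$ and $S_j$ in the same vertex, together with the set of pairs that touch in $R_i\cap L_j$. By Ramsey's theorem, we may pass to a long monochromatic subchain and shorten the paths accordingly.

Each path is now either a single vertex, called an *apex*, or a *strand*, which meets the separators in distinct vertices. Any two paths that touch in $R_0\cap L_m$ touch in every cell. Let $\Omega$ be the set of apexes.

A strand touches at most one other path. Indeed, suppose it touches two. In each of the cells $1,3,\dots,2t-1$, take its segment together with the inner vertices of the two connecting paths. These $t$ disjoint connected sets are adjacent to both other paths, which yields a $K_{2,t}$-minor.

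*Choosing $U$.* Pick $z_i\in Z$ in the interior of each cell. If the component of $z_i$ in $G[C_i]-\Omega$ meets no strand, it is a component of $G-\Omega$ inside the interior of $C_i$. There are only boundedly many such components. Fewer than $t$ are adjacent to any given pair of apexes. At most three have any given apex as their only neighbor, since a shore containing exactly two of four corresponding vertices $z_i$ would need this apex on both sides.

Hence some component $K$ of $G[R_0\cap L_m]-\Omega$ contains a strand and many $z_i$. Since each strand touches at most one other path, either $K$ contains two strands and is adjacent to no apex, or it contains one strand and is adjacent to at most one apex. Let $U$ consist of $K$ and this apex, if there is one. Then (i) and (ii) hold, and passing to a long subchain gives (iii). □

*Proof of Theorem 6.* By the Sauer–Shelah lemma [23], a family of subsets of an $n$-set that shatters no set of size $d$ has at most $(n+1)^d$ members. So it suffices to derive a contradiction when $Z$ is large.

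Apply Lemma 10, and mark four interior vertices of $Z\cap U$ in each cell. Since $Z$ is shattered, there are shores $X,X'$ such that the marked vertices of each cell show all four patterns of membership in $X$ and $X'$. Let $Y$ be one of the four connected sets $X$, $V\setminus X$, $X'$, $V\setminus X'$. Say that $Y$ *traverses* cell $i$ if it contains a $T_{i-1}$–$T_i$ path of $H_i$.

We claim that $Y$ traverses all but at most three cells. Otherwise it fails to traverse cells $a$ and $b$ with $2\le a\le b-2$. Follow a path in $G[Y]$ from a marked vertex of cell $a+1$ to a marked vertex of cell 1. By (ii), it stays in $H_a\cup\dots\cup H_b$ until it reaches $T_{a-1}\cup T_b$. If it first reaches $T_{a-1}$, then the part since its last visit to $T_a$ traverses cell $a$. If it first reaches $T_b$, it likewise traverses cell $b$. This proves the claim.

Thus all but twelve cells are traversed by all four sets. In such a cell $i$, both $T_{i-1}=\{x,y\}$ and $T_i$ have two elements. The two sides of $X$ give a linkage $(P,Q)$ of $H_i$, and those of $X'$ give a linkage $(P',Q')$.

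Take the marked vertex $z$ of this cell that lies on the side of $x$ with respect to $X$, and on the side of $y$ with respect to $X'$. A path from $z$ to $x$ within their side of $X$ stays in $H_i$ until it reaches $T_{i-1}\cup T_i$, and it does so at an end of $P$. So $z$ is connected to $x$ in $H_i-Q$. In the same way, $z$ is connected to $y$ in $H_i-P'$. By Lemma 9, $H_i$ has a bridged or a crossed linkage.

Choose such a linkage in each of these cells, and use the paths from (i) in the remaining cells. Together they form two disjoint paths. If $t$ of the linkages are bridged, contracting the two paths and the $t$ bridging components gives a $K_{2,t}$-minor. If $t$ are crossed, contract the subpaths between consecutive crosses to single vertices, and the subpaths within each cross to single edges. This gives a $D_t$-minor. For large $Z$ one of the two cases occurs, a contradiction. □

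We can now assemble the main result.

*Proof of Theorem 1.* Part (a) follows from Theorem 4, since $\mathcal G$ is minor-closed. In case (b), there is a $t$ such that no member of $\mathcal G$ has $K_{2,t}$ or $D_t$ as a minor. The members of $\mathcal G$ then have bounded treewidth [22], and the connected ones have polynomially many shores by Theorem 6. Theorem 5 gives a $(1-\varepsilon)$-approximation in time $n^{O(1/\varepsilon)}$ times a polynomial in the input size, with constants depending only on $\mathcal G$. □

## 8 CONCLUSION AND OUTLOOK

Unless P = NP, MaxTP and MaxMCF admit no approximation factor, even under the connectedness-condition. This settles both questions of [14]. Under that condition and for nonnegative lengths, the graphs $K_{2,t}$ and the twin paths are the only obstacles to a PTAS for MaxMCF on minor-closed classes.

Three questions are not settled here. First, Theorem 1(a) uses finite capacities, so MaxTP may have a PTAS on further minor-closed classes. Second, the exponent of our scheme grows with $1/\varepsilon$, and we do not know whether this can be avoided. Third, Theorem 2 uses fixed nonzero supplies, in contrast to Lemma 3. For MaxTP with every interval containing zero, the construction of Lemma 1 with $k=1$ points to the approximability of balanced bicliques [18] as the problem to compare with.
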